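# The Relaxation Order Needed to Enclose a Sparse Convex Set, and Error Bounds in Polynomial Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.**
Kojima and Yamashita compute an enclosing ellipsoid of a prescribed shape from a sparse SDP relaxation. We determine the worst-case accuracy of this method on compact convex sets in $\mathbb R^n$ defined by concave quadratic and linear matrix inequalities on cliques of bounded size. One valid, well-fitting ellipsoid is added to each clique. The relaxation of order $\omega\ge cn$ then has relative error at most $cn/\omega$, for every sparse shape and every sparse polynomial objective of bounded degree. The constant $c$ depends only on the clique size and the degree. The rate $n/\omega$ is attained by polytopes with cliques of size five. For fixed clique size and degree we derive two further results. Polynomial optimization over sparse rational polytopes has a fully polynomial-time approximation scheme with exactly feasible output. Under quadratic growth, a successive enclosing method of fixed order converges linearly to the global minimizer.

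## 1 Introduction

Let $M$ be an $n\times n$ positive semidefinite matrix. The sets
$$E(z,\gamma)=\{x\in\mathbb R^n:(x-z)^TM(x-z)\le\gamma\}$$
are ellipsoids, or elliptic cylinders, of a common shape. The smallest one containing a compact set $F$ has size
$$\gamma^*=\min_z\max_{x\in F}\,(x-z)^TM(x-z).$$
Kojima and Yamashita [9] showed that a single SDP gives a center $\hat z$ and a number $\hat\gamma$ with $F\subset E(\hat z,\hat\gamma)$. Unlike Nie and Demmel [13], they fix the shape. This lets them use the sparse relaxation of Waki et al. [16] and obtain error bounds for large polynomial optimization problems.

Their paper leaves two questions open. How large can $\hat\gamma/\gamma^*$ be for a relaxation of affordable size? And when does it help to add the computed ellipsoid to the constraints and solve again? In their experiments this repetition shrank the ellipsoid on some instances and did nothing on others.

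Convergence as the relaxation order tends to infinity is known for the dense version of the method [14] and for the sparse hierarchy [11]. Korda, Magron and Ríos-Zertuche [10] proved rates for the sparse hierarchy. Their exponents deteriorate with the clique size and their constants depend on the data, so these rates do not yield a relative error guarantee at polynomial size.

Bienstock and Muñoz [3] constructed polynomial-size linear programs for problems of bounded treewidth, including nonconvex ones. Their solutions may violate the constraints, and their errors are measured against the norms of the coefficients. A small violation can change the radius of a thin set by an arbitrary factor. Approximation schemes with exact feasibility and relative error are known for quadratic programs with a fixed number of negative eigenvalues [15, 6].

Convexity of $F$ alone is not enough: maximizing the Euclidean norm over a polytope admits no constant-factor approximation unless P = NP [4]. Sparsity does not give exact solvability either, since box-constrained quadratic programming is strongly NP-hard at treewidth two [7].

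The purpose of this paper is to answer both questions when the feasible region is convex and sparse. The objective function may be nonconvex. We fix the clique size and the degree, and add to the relaxation one well-fitting ellipsoid for each clique.

* An order of $O(n/\varepsilon)$ gives $\hat\gamma\le(1+\varepsilon)\gamma^*$ for every sparse $M$, and relative error $\varepsilon$ for every sparse polynomial objective (Theorem 2.2 and Corollary 2.3). The SDP has size polynomial in $n/\varepsilon$. No condition number, interior point or constraint qualification enters.
* This order is necessary for cliques of size at least five. At any fixed order, $\hat\gamma/\gamma^*$ can grow like $\sqrt n$ (Theorem 2.4).
* Over sparse rational polytopes there is a fully polynomial-time approximation scheme with feasible output (Theorem 4.1).
* Under quadratic growth, a successive enclosing method whose order is polynomial in $n$ and the condition number converges linearly (Theorem 4.2). A random linear perturbation of the objective supplies the required growth with high probability (Corollary 4.3).

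The main step is a rounding procedure. Points chosen on different cliques disagree on shared variables. Convexity lets us remove all these disagreements exactly, at a cost that adds up over the clique tree and does not depend on the data. We combine this with known tools: barycentric spanners [1], reweighting of pseudo-moments by squares [2], polynomial kernels [12], and gluing along a clique tree [11]. The lower bound uses the duality between moment matching and polynomial approximation, as in [5].

Section 2 describes the relaxation and states the main results, and Section 3 proves them. Section 4 applies them to polynomial optimization.

## 2 Main results

### 2.1 Notation and symbols

Let $\Gamma$ be a family of at most $n$ subsets, called *cliques*, which cover $\{1,\dots,n\}$ and have at most $w$ elements each. We assume the running intersection property: the cliques are the nodes of a tree in which those containing any given index form a subtree. The maximal cliques of a chordal graph have this property.

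A *sparse convex set* is a nonempty compact set
$$F=\{x\in\mathbb R^n:G_k(x)\succeq O\ (k=1,\dots,p)\}.$$
Each $G_k$ is assigned to a clique $C$ and depends only on $x_C$. It is either a concave polynomial of degree at most two or an affine symmetric matrix. Linear equations are allowed, as pairs of inequalities. We write $F_S$ for the projection of $F$ to the coordinates in $S$.

Fix $d\ge2$. Let $\mathcal P_d$ be the space of sums $\sum_{C\in\Gamma}f_C(x_C)$ of polynomials of degree at most $d$, and put $\operatorname{osc}f=\max_Ff-\min_Ff$. A matrix $M$ is *sparse* if $M_{ij}=0$ whenever no clique contains both $i$ and $j$. All constants in $O(\cdot)$ depend only on $w$ and $d$.

Let $|S|\le w$. A *frame* of $S$ is a list $v_0,\dots,v_r\in F$ with two properties:

* the restrictions of the $v_i$ to $S$ form an affine basis of $\operatorname{aff}F_S$;
* the barycentric coordinates of this basis satisfy $|\beta_i|\le2^w$ on $F_S$.

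We extend the $\beta_i$ to affine functions of $x_S$ whose sum is 1.

A frame is found by $O(1)$ linear optimizations over $F$. Take any $v_0\in F$ and let $a_0=1$. Given $v_0,\dots,v_{j-1}$, choose an affine function $a_j(x_S)$ that vanishes at these points but not on all of $F$, and stop if there is none. Let $v_j$ maximize $|a_j|$ over $F$, and scale so that $a_j(v_j)=1$. On $F$ we then have $\beta_j=a_j-\sum_{i>j}a_j(v_i)\beta_i$, so $|\beta_j|\le2^{r-j}$.

### 2.2 A sparse SDP relaxation with one ellipsoid for each clique

Let $\rho=1+(w+1)^{3/2}2^w$. For each clique $C$, choose an ellipsoid $E_C$ in $\operatorname{aff}F_C$ such that
$$F_C\subset E_C\subset z_C+\rho(F_C-z_C)\quad\text{for some }z_C\in F_C. \tag{1}$$
The Löwner–John ellipsoid of $F_C$ qualifies. So does the ellipsoid $\sum_i\beta_i^2\le(w+1)4^w$ obtained from a frame, with $z_C$ the barycenter of the frame.

In suitable affine coordinates $(u,h)$ of $\mathbb R^C$, the set $E_C$ is given by $1-\|u\|^2\ge0$ and $-\|h\|^2\ge0$. We add these two inequalities to the constraints assigned to $C$, which leaves $F$ unchanged. Let $K_C\subset E_C$ be the convex set defined by all constraints now assigned to $C$.

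The sparse relaxation of order $\omega$ is the set $\mathcal L_\omega$ of linear functionals $L$ on $\mathcal P_{2\omega}$ with $L(1)=1$ whose moment and localizing matrices on each clique are positive semidefinite [11, 16]. Thus, for polynomials $q$ in $x_C$ and constraints $G$ assigned to $C$,
$$L(q^2)\ge0\quad(\deg q\le\omega),\qquad L(Gq^2)\succeq O\quad(\deg q\le\omega-1).$$
Each moment matrix has at most $\binom{w+\omega}{w}$ rows. We write $\|q\|_L=L(q^2)^{1/2}$. This is a seminorm and satisfies the Cauchy–Schwarz inequality.

**Lemma 2.1.** *Let $L\in\mathcal L_\omega$, and let $q$ be a polynomial in $x_C$ of degree at most $\omega-1$.*

*(i) For every affine function $a(x_C)$, we have $\max_{E_C}|a|\le2\rho\max_F|a|$ and $\|aq\|_L\le\|q\|_L\max_{E_C}|a|$.*

*(ii) If $\|q\|_L>0$, then $L(x_Cq^2)/L(q^2)\in K_C$.*

*Proof:* The first inequality in (i) follows from (1). For the second, write $a=a_0+b^Tu+b'^Th$. The added constraints give $\|h_iq\|_L=0$ and $\sum_i\|u_iq\|_L^2\le\|q\|_L^2$. Hence $\|aq\|_L\le(|a_0|+\|b\|)\|q\|_L$, and $|a_0|+\|b\|=\max_{E_C}|a|$.

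For (ii), put $L'(\cdot)=L(\cdot\,q^2)/L(q^2)$. Since $L'(a^2)\ge L'(a)^2$ for affine $a$, each constraint satisfies $G(L'(x_C))\succeq L'(G)\succeq O$. ∎

In particular, $\mathcal L_\omega$ is compact and $L(x)\in F$ for every $L\in\mathcal L_\omega$.

For a sparse $M\succeq O$, the problem of Kojima and Yamashita is
$$\text{maximize}\quad\zeta(L)=L(x^TMx)-L(x)^TML(x)\quad\text{subject to}\quad L\in\mathcal L_\omega. \tag{2}$$
Let $\hat L$ be a maximizer, and put $\hat\gamma=\zeta(\hat L)$ and $\hat z=\hat L(x)$. Let $\delta_x$ denote evaluation at $x$. If $\delta_x$ is feasible, then
$$\hat\gamma\ge\zeta\big((1-s)\hat L+s\delta_x\big)=(1-s)\hat\gamma+s(1-s)(x-\hat z)^TM(x-\hat z)\qquad(0<s<1).$$
Letting $s\to0$ gives $x\in E(\hat z,\hat\gamma)$. This is Theorem 2.3 of [9] in our notation. It remains valid when linear constraints on $L$ are added to (2).

### 2.3 Accuracy of the relaxation

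**Theorem 2.2.** *There is a constant $c=c(w,d)$ with the following property. Let $F\subset\mathbb R^n$ be a sparse convex set, let the added ellipsoids satisfy (1), and let $\omega\ge cn$. For every $L\in\mathcal L_\omega$ there is a probability measure $\pi$ on $F$ such that*
$$\Big|L(f)-\int f\,d\pi\Big|\le\frac{cn}{\omega}\operatorname{osc}f\qquad\text{for every }f\in\mathcal P_d.$$

Thus $\min_{L\in\mathcal L_\omega}L(f)$ is a lower bound for $\min_Ff$ with error at most $(cn/\omega)\operatorname{osc}f$.

**Corollary 2.3.** *Under the assumptions of Theorem 2.2, let $M\succeq O$ be sparse and let $z^*$ be an optimal center. Then*
$$\gamma^*\le\hat\gamma\le\Big(1+\frac{cn}\omega\Big)\gamma^*,\qquad(\hat z-z^*)^TM(\hat z-z^*)\le\frac{cn}{\omega}\gamma^*.$$

*Proof:* The polynomial $f=(x-z^*)^TM(x-z^*)$ belongs to $\mathcal P_d$ and takes values in $[0,\gamma^*]$ on $F$. Hence
$$\hat\gamma+(\hat z-z^*)^TM(\hat z-z^*)=\hat L(f)\le(1+cn/\omega)\gamma^*.$$
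Combine this with $\hat\gamma\ge\gamma^*$. ∎

**Theorem 2.4.** *Let $n=4k+4$ with $k\ge1$, and let $\omega\ge1$. There is a polytope $F\subset\mathbb R^n$, sparse with respect to a family of cliques of size at most five, such that for $M=I$*
$$\frac{\hat\gamma}{\gamma^*}\ge1+\frac1{5000}\min\Big\{\frac n\omega,\sqrt{\frac n\omega}\Big\}.$$
*The bound persists when any polynomial inequalities valid on $F_C$ are added to each clique $C$.*

For fixed $w\ge5$ and $\omega\ge cn$, the worst-case ratio is therefore $1+\Theta(n/\omega)$.

## 3 Exploiting sparsity and convexity

Root the clique tree, and duplicate nodes so that each has at most two children. The resulting tree $T$ has at most $2n$ nodes. A node $t$ has a clique $C_t$ and the set $K_t=K_{C_t}$. An edge $e=\{t,t'\}$ has the separator $S_e=C_t\cap C_{t'}$. We fix a frame for each $C_t$ and each $S_e$.

### 3.1 Restoring feasibility

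A *local family* is a list $X=(X^t)_{t\in T}$ with $X^t\in K_t$. Its members need not agree on shared variables. For an edge $e=\{t,t'\}$, use the frame of $S_e$ to define
$$\lambda_e=\tfrac12\sum_i\big|\beta_i(X^t)-\beta_i(X^{t'})\big|,\qquad\Lambda=\sum_e\lambda_e.$$

**Lemma 3.1.** *There is a continuous map $X\mapsto x(X)\in F$ on local families with the following property. Every $f\in\mathcal P_d$ with $|f|\le1$ on $F$ has a decomposition $f=\sum_tf_t(x_{C_t})$, with $\deg f_t\le d$ and $\max_F|f_t|=O(1)$, such that for every local family $X$*
$$\Big|\sum_tf_t(X^t)-f(x(X))\Big|=O\big((1+2\Lambda)^d-1\big). \tag{3}$$

*Proof:* *The map.* Let $e=\{t,t'\}$. Both $X^t$ and $X^{t'}$ restrict to points of $\operatorname{aff}F_{S_e}$, and the differences $\beta_i(X^t)-\beta_i(X^{t'})$ sum to zero. Separating the positive from the negative differences gives convex combinations $u^e,v^e\in F$ of the frame points with
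$$X^t+\lambda_ev^e=X^{t'}+\lambda_eu^e\quad\text{on }S_e.$$
Let $\xi^e$ be the local family that equals $v^e$ on the side of $e$ containing $t$, and $u^e$ on the other side. Consider
$$\frac{X+\sum_e\lambda_e\xi^e}{1+\Lambda}. \tag{4}$$
By convexity, this is a local family. Its members agree across each edge $e$: the term $\lambda_e\xi^e$ cancels the disagreement of $X$, and every other $\xi^{e'}$ is the same at both ends of $e$. By the running intersection property, (4) defines a vector $x(X)$. This vector satisfies all the constraints.

*The decomposition.* Start with any decomposition of $f$ over the nodes. For an edge $e$, let $g_e$ be the sum of its terms over the subtree below $e$, and let $V_e$ be the union of the cliques in that subtree. With the frame of $S_e$, define
$$\psi_e(x)=\sum_i\beta_i(x)v_i\in\mathbb R^n,\qquad h_e(x_{S_e})=g_e(\psi_e(x)).$$
Subtract $h_e$ from the term at the lower end of $e$, and add it to the term at the upper end. After doing so for all edges, we obtain a decomposition $\sum_t f_t$ whose sum below $e$ is $g_e-h_e$.

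We claim that $g_e-h_e=O(1)$ on $F$. Let $x\in F$. The vectors $x$ and $\psi_e(x)$ agree on $S_e$. Let $x'$ equal $x$ on $V_e$ and $\psi_e(x)$ elsewhere. Then
$$g_e(x)-h_e(x)=f(x')-f(\psi_e(x)).$$
Let $\bar v$ be the barycenter of the frame and $\theta=1/(1+(w+1)2^w)$. The point $\bar v+\theta(\psi_e(x)-\bar v)$ is a convex combination of the frame points, so it lies in $F$. The point $\bar v+\theta(x-\bar v)$ also lies in $F$, and the two agree on $S_e$. Splicing them along $e$ shows that $\bar v+\theta(x'-\bar v)\in F$.

A univariate polynomial of degree at most $d$ that is bounded by 1 on $[0,\theta]$ is $O(1)$ at 1. Apply this to $f$ on the lines from $\bar v$ to $x'$ and to $\psi_e(x)$. The claim follows.

The sum of the $f_t$ over either side of any edge is therefore $O(1)$ on $F$. For a connected set $U$ of nodes, $f_U=\sum_{t\in U}f_t$ equals $f$ minus one such sum for each edge leaving $U$. Hence $f_U=O(1)$ on $F$ whenever at most $\max\{3,d\}$ edges leave $U$. This covers single nodes.

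*The estimate.* For a polynomial $g$ of degree at most $d$, let $\check g$ be the symmetric function of $d$ points that is affine in each and satisfies $\check g(x,\dots,x)=g(x)$. By polarization and convexity, $\max_{F^d}|\check g|=O(\max_F|g|)$. Define
$$B(X_1,\dots,X_d)=\sum_t\check f_t(X_1^t,\dots,X_d^t).$$
Suppose that each $X_i$ is either one of the $\xi^e$ or the family of restrictions of $x(X)$. Deleting the at most $d$ edges involved splits $T$ into at most $d+1$ components $U$. On each component, every $X_i$ comes from a single point of $F$. The component contributes a value of $\check f_U$ on $F^d$, so $B(X_1,\dots,X_d)=O(1)$.

By (4), $X=(1+\Lambda)x(X)-\sum_e\lambda_e\xi^e$. This is an affine combination whose coefficients have absolute sum $1+2\Lambda$. Expand $B(X,\dots,X)=\sum_tf_t(X^t)$ and subtract $B(x(X),\dots,x(X))=f(x(X))$. The remaining coefficients have absolute sum $(1+2\Lambda)^d-1$, which proves (3). ∎

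### 3.2 Local points from moments

For a positive integer $N$ and a power series $P(\tau)=\sum_\alpha P_\alpha\tau^\alpha$, put $|P|_N=\sum_\alpha|P_\alpha|N^{|\alpha|}$. This norm is submultiplicative.

Fix a real Schwartz function $\varphi$ on $\mathbb R$ with $\int\varphi^2=1$ and with Fourier transform supported in $[-1,1]$. Define
$$\varphi_N(\tau,y)=\sum_{j\le10N}\frac{(-\tau)^j}{j!}\varphi^{(j)}(y),\qquad R_m(\tau)=\int(y-\tau)^m\varphi_N(\tau,y)^2\,dy.$$
Each $R_m$ is a polynomial of degree at most $20N+m$.

**Lemma 3.2.** *For $0\le m\le2d$, we have $\big|R_m-\int y^m\varphi(y)^2dy\big|_N=O(e^{-N})$.*

*Proof:* Plancherel's theorem gives $\|\varphi^{(l)}\|_2\le1$ and $\|(1+|y|)^m\varphi^{(j)}\|_2=O((j+1)^m)=O(2^j)$.

Without truncation, the series defining $\varphi_N$ sums to $\varphi(y-\tau)$. The corresponding integral equals $\int y^m\varphi^2$ for every $\tau$. The difference in the lemma thus consists of the terms
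$$\frac{(-\tau)^{j+l}}{j!\,l!}\int(y-\tau)^m\varphi^{(j)}(y)\varphi^{(l)}(y)\,dy\qquad(\max\{j,l\}>10N).$$
By symmetry in $j$ and $l$, their total norm is at most
$$O(N^m)\,e^N\sum_{j>10N}\frac{(2N)^j}{j!}\le O(N^m)\,e^N\sum_{j>10N}(e/5)^j=O(N^me^{-5N}).\qquad∎$$

**Lemma 3.3.** *Let $L\in\mathcal L_\omega$ and $N=\lfloor\omega/(200(w+1)+4d)\rfloor$. If $N$ exceeds a constant depending only on $w$ and $d$, there is a random local family $X$ such that:*

*(i) $(\mathbb E\lambda_e^{2d})^{1/2d}=O(1/N)$ for every edge $e$;*

*(ii) $|\mathbb E\,g(X^t)-L(g)|=O(1/N)\max_F|g|$ for every node $t$ and every polynomial $g(x_{C_t})$ of degree at most $d$.*

*Proof:* *One node.* Fix $t$. List the barycentric coordinates of the frames of $C_t$ and of the incident separators, each divided by $2^{w+1}\rho$. Call these functions $a_1,\dots,a_s$, where $s\le4(w+1)$, and put $\tau_i=Na_i$. By Lemma 2.1 (i), $|a_i|\le1$ on $K_t$ and $\|a_iq\|_L\le\|q\|_L$. Iterating this bound and using Cauchy–Schwarz, we get
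$$|L(P(\tau)q^2)|\le|P|_N\,L(q^2)\qquad\text{if }\deg P+\deg q\le\omega. \tag{5}$$
The choice of $N$ gives $30sN+2d+2\le\omega$, which covers all degrees used below.

For $y\in\mathbb R^s$, define the polynomial $\Phi_y=\prod_i\varphi_N(\tau_i,y_i)$ in $x_{C_t}$. By Lemma 3.2 and (5),
$$Z=\int L(\Phi_y^2)\,dy=L\Big(\prod_iR_0(\tau_i)\Big)=1+O(e^{-N}).$$
Draw $y$ with density $L(\Phi_y^2)/Z$, and set
$$L_y(\cdot)=L(\cdot\,\Phi_y^2)/L(\Phi_y^2),\qquad X^t=L_y(x_{C_t}).$$
Lemma 2.1 (ii) shows that $X^t\in K_t$. For $m=2$ and $m=2d$,
$$\mathbb E\,L_y\big((y_i-\tau_i)^m\big)=Z^{-1}L\Big(R_m(\tau_i)\prod_{j\ne i}R_0(\tau_j)\Big)=O(1). \tag{6}$$
The univariate polynomial $s^{2d}$ minus any of its tangent lines is a sum of squares. Hence $L_y(a)^{2d}\le L_y(a^{2d})$ for affine $a$, and (6) gives
$$\mathbb E\,|a_i(X^t)-y_i/N|^{2d}=O(N^{-2d}). \tag{7}$$

*Proof of (ii).* Let $a^\alpha$ be a monomial in the $a_i$ of degree at most $d$, and put $\bar a_i=a_i(X^t)=L_y(a_i)$. By Lemma 3.2 and (5),
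$$\mathbb E\,L_y(a^\alpha)=Z^{-1}L\Big(a^\alpha\prod_iR_0(\tau_i)\Big)=L(a^\alpha)+O(e^{-N}).$$
Replace the factors $a_i$ by $\bar a_i$ one at a time. By Cauchy–Schwarz, each replacement changes the value under $L_y$ by at most
$$L_y\big((a_i-\bar a_i)^2\big)^{1/2}\le L_y\big((a_i-y_i/N)^2\big)^{1/2}.$$
The right side has expectation $O(1/N)$ by (6). So (ii) holds for $a^\alpha$ with error $O(1/N)$.

A general $g$ is a polynomial in the frame coordinates of $C_t$, plus terms $h\,g'$ with $h$ affine and zero on $F$. The first part is bounded by $\max_F|g|$ on the simplex of the frame, so its coefficients are $O(\max_F|g|)$. The terms $h\,g'$ vanish at $X^t$. They also vanish under $L$, because $\|h\|_L=0$. This proves (ii).

*Gluing.* For an incident edge $e$, let $y_e$ be the block of $y$ belonging to the frame of $S_e$. Let $\Phi_{y_e}$ be the product of the corresponding factors of $\Phi_y$. The marginal density of $y_e$ is
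$$Z^{-1}L\Big(\Phi_{y_e}^2\prod_{i\notin e}R_0(\tau_i)\Big).$$
By (5) and Lemma 3.2, it is within $O(e^{-N})$ of $L(\Phi_{y_e}^2)$ in the $L^1$ norm. The polynomial $\Phi_{y_e}$ involves only $x_{S_e}$, so $L(\Phi_{y_e}^2)$ is the same function at both ends of $e$.

Now sample from the root downward. At a child, draw the block $y_e$ by a maximal coupling with the parent's block, and draw the other coordinates from their conditional law. Every node keeps its prescribed law, and the two copies of $y_e$ differ with probability $O(e^{-N})$.

When the copies coincide, $\lambda_e$ is bounded by a constant times the sum of the deviations in (7) at the two ends of $e$. In every case $\lambda_e=O(1)$. This proves (i). ∎

### 3.3 Proof of Theorem 2.2

Choose $c$ so large that $\omega\ge cn$ makes Lemma 3.3 applicable and gives $N\ge2n$. Let $X$ be the random family from that lemma, and let $\pi$ be the law of $x(X)$. This measure does not depend on $f$.

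Suppose first that $|f|\le1$ on $F$, and decompose $f$ as in Lemma 3.1. Lemma 3.3 (ii) gives
$$\Big|L(f)-\mathbb E\sum_tf_t(X^t)\Big|=O(n/N).$$
By Lemma 3.3 (i) and Minkowski's inequality, $(\mathbb E\Lambda^d)^{1/d}=O(n/N)$. Hence $\mathbb E(1+2\Lambda)^d-1=O(n/N)$, and (3) yields
$$\Big|L(f)-\int f\,d\pi\Big|=O(n/N)=O(n/\omega).$$
For general $f$, subtract a constant and rescale. If $\operatorname{osc}f=0$, the scale can be taken arbitrarily large, so the error is zero. Enlarging $c$ completes the proof. ∎

### 3.4 Proof of Theorem 2.4

Put $D=2\omega$ and $\theta=1/\big(100\sqrt{D\max\{D,k\}}\big)$.

*Two laws with equal moments.* Let $W(s)=|s|+1/(4D)$. We claim that every polynomial $P$ of degree at most $D$ with $|P|\le W$ on $[-1,1]$ satisfies
$$\big|\tfrac12(P(\theta)+P(-\theta))-P(0)\big|\le5D\theta^2. \tag{8}$$
We may assume that $P$ is even. Then $Q(s)=(P(s)-P(0))/s$ is an odd polynomial, and $|Q(s)|\le3$ for $1/(4D)\le|s|\le1$. Let $\|Q\|_\infty$ be its maximum modulus on $[-1,1]$. Bernstein's inequality gives
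$$|Q(s)|\le D\|Q\|_\infty\arcsin|s|\le\tfrac\pi2D\|Q\|_\infty|s|.$$
For $|s|\le1/(4D)$ this is at most $(\pi/8)\|Q\|_\infty$. Therefore $\|Q\|_\infty\le3$ and $|\theta Q(\theta)|\le5D\theta^2$, which is (8).

By the Hahn–Banach and Riesz theorems, the functional in (8) is represented on polynomials of degree at most $D$ by a signed measure $\nu=\nu^+-\nu^-$ on $[-1,1]$ with $\int W\,d|\nu|\le5D\theta^2$. The two parts have the same mass $m$, and $m\le10D^2\theta^2\le10^{-3}$.

Let $\alpha$ have the law $(\delta_0+\nu^+)/(1+m)$. Define a pair $(\alpha',\beta)$ as follows.

* With probability $1/(1+m)$, take $\alpha'=\beta=\pm\theta$ with a fair sign.
* Otherwise draw $\alpha'$ from $\nu^-/m$ and take $\beta=0$.

Then $\alpha$ and $\alpha'$ have equal moments up to degree $D$. Moreover,
$$\mathbb E|\alpha|\le5D\theta^2,\quad\mathbb E|\alpha'-\beta|\le5D\theta^2,\quad\mathbb E\beta=0,\quad\mathbb E\beta^2=\frac{\theta^2}{1+m}.$$

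*The polytope.* The variables are $p,q$, the $u_j,r_j$ for $0\le j\le k$, and the $a_j,b_j$ for $1\le j\le k$. The constraints are
$$\begin{aligned}&|p|\le u_0,&&|a_j|\le u_j-u_{j-1},&&u_k\le1,\\ &|q|\le r_k,&&|a_j-b_j|\le r_{j-1}-r_j,&&r_0\le1,\qquad|b_j|\le\theta.\end{aligned}$$
The cliques form the path $\{p,u_0\},A_1,B_1,\dots,A_k,B_k,\{r_k,q\}$, where
$$A_j=\{u_{j-1},u_j,r_{j-1},a_j\},\qquad B_j=\{u_j,r_{j-1},r_j,a_j,b_j\}.$$
On this polytope,
$$f:=p^2+q^2+\sum_jb_j^2/\theta\le u_0+r_k+\sum_j|b_j|\le u_k+r_0\le2. \tag{9}$$

*A feasible functional.* Let $U_j$ be a product of $k-j$ independent copies of $1-|\alpha|$. Let $V_j$ be a product of $j$ independent copies of $1-|\alpha'-\beta|$. All these variables lie in $[0,1]$.

On each of $A_j$ and $B_j$, draw $u_j\sim U_j$ and $r_{j-1}\sim V_{j-1}$ independently. With fresh copies of $\alpha$ and $(\alpha',\beta)$, set
$$\begin{aligned}A_j:&\quad a_j=u_jr_{j-1}\alpha,\quad u_{j-1}=u_j(1-|\alpha|);\\ B_j:&\quad a_j=u_jr_{j-1}\alpha',\quad b_j=u_jr_{j-1}\beta,\quad r_j=r_{j-1}(1-|\alpha'-\beta|).\end{aligned}$$
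On the end cliques, take $u_0\sim U_0$, $p=\pm u_0$ and $r_k\sim V_k$, $q=\pm r_k$, with fair signs.

On $A_j\cap B_j$, the two laws have equal moments up to degree $D$, since $\alpha$ and $\alpha'$ do. On every other separator the two laws coincide. They therefore define a functional $L$ on $\mathcal P_D$.

Each law is supported on the projection of the polytope to its clique. To extend a point of $A_j$, set $b_j=0$ and $r_j=r_{j-1}-|a_j|\ge0$. To extend a point of $B_j$, set $u_{j-1}=u_j-|a_j|\ge0$. In both cases, set the other $a_i,b_i$ and $p,q$ to zero, and continue $u$ and $r$ as constants. The end cliques are immediate. So $L$ is feasible whatever valid inequalities are added to the cliques.

Put $\eta=5kD\theta^2$. Then $\eta\le1/2000$ and $\eta\le k\theta/20$. All $U_j$ and $V_j$ have mean at least $1-\eta$. Hence
$$L(f)\ge2(1-\eta)^2+\frac{k\theta(1-\eta)^4}{1+m}\ge2+0.79\,k\theta,$$
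while $L(p)=L(q)=L(b_j)=0$.

Finally, rescale $b_j$ by $\theta^{-1/2}$, and rescale the variables $u,r,a$ by a factor tending to zero. For $M=I$, (9) gives $\gamma^*\le2+o(1)$, whereas $\hat\gamma\ge\zeta(L)\ge2+0.79\,k\theta$. Since $k\ge n/8$,
$$k\theta=\tfrac1{100}\min\{k/D,\sqrt{k/D}\}\ge\tfrac1{1600}\min\{n/\omega,\sqrt{n/\omega}\}.$$
A sufficiently small scaling factor gives the stated bound. ∎

## 4 Polynomial optimization problems

We now consider
$$\text{minimize}\quad f(x)\quad\text{subject to}\quad x\in F, \tag{10}$$
where $F$ is a sparse convex set and $f\in\mathcal P_d$ is arbitrary. Let $f^*$ denote the optimal value.

### 4.1 An approximation scheme for sparse polytopes

For polytopes, Lemma 3.1 gives an algorithm in the Turing model which needs no SDP.

**Theorem 4.1.** *Fix $w$ and $d$. Suppose that $F$ is given by rational linear inequalities together with a clique tree, and that $f\in\mathcal P_d$ is rational. For $0<\varepsilon<1$, a point $x\in F$ with*
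$$f(x)-f^*\le\varepsilon\,\big(\max_Ff-f^*\big)$$
*can be computed in time polynomial in the input size and $1/\varepsilon$.*

*Proof:* Compute the frames by linear programming, using vertices of $F$, and form the decomposition $\sum_tf_t$ of Lemma 3.1. All numbers have polynomial size. The construction commutes with rescaling $f$ and with adding a constant to the root term. For the analysis we may therefore assume that $\operatorname{osc}f=1$ and $|f|\le1$ on $F$. The case $\operatorname{osc}f=0$ is trivial.

At each node $t$, cover the range of the frame coordinates of $C_t$ by $O(N^w)$ cubes of side $1/N$. For each cube that meets $F_{C_t}$, select a point of the intersection. Call two cubes at adjacent nodes *compatible* if some $x\in F$ projects into both. These steps are linear programs.

By dynamic programming on $T$, select pairwise compatible cubes whose points $X^t$ minimize $\sum_tf_t(X^t)$.

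The polynomials $f_t$ and the coordinates of the incident separators are $O(1)$ on $F$. They therefore have $O(1)$ coefficients in the frame coordinates of $C_t$, and they vary by $O(1/N)$ on a cube. It follows that $\Lambda=O(n/N)$ for any compatible selection. The cubes containing a global minimizer are compatible, so
$$\sum_tf_t(X^t)\le f^*+O(n/N).$$
For $N\ge n$, (3) gives $f(x(X))\le f^*+O(n/N)$. Take $N$ to be a sufficiently large constant times $n/\varepsilon$. ∎

### 4.2 Computation of error bounds by successive enclosures

In this subsection, convex programs are assumed to be solved exactly. Let $H>0$ be a known constant with
$$|f(x)-f(z)-\nabla f(z)^T(x-z)|\le H\|x-z\|^2\qquad(x,z\in F). \tag{11}$$
The method maintains a point $z\in F$, an upper bound $\tilde f\ge f^*$, and a ball $\|x-z\|^2\le\gamma$ containing all global minimizers. Initially, $z$ is any feasible point, $\tilde f=f(z)$, and the ball contains $F$.

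Each iteration works on the convex set
$$F'=\{x\in F:\ \|x-z\|^2\le\gamma,\ \ f(z)+\nabla f(z)^T(x-z)\le\tilde f+H\gamma\}.$$
By (11), $F'$ contains every global minimizer.

Both new constraints have the form $\sum_ig_i(x_i)\le\text{const}$, with $g_i$ convex and of degree at most two. The usual partial sums make them sparse. Assign each index $i$ to one node whose clique contains it. For each of the two constraints, introduce variables $s_t$ with
$$s_t\ge\sum_{t'\text{ child of }t}s_{t'}+\sum_{i\text{ assigned to }t}g_i(x_i),\qquad s_{\rm root}\le\text{const}.$$
Thus $F'$ is the projection of a sparse convex set with at most $5n$ variables and cliques of size at most $w+6$. Let $\mathcal L'_\omega$ be its relaxation, with new ellipsoids satisfying (1) for this clique size.

An iteration consists of two SDPs.

1. Minimize $L(f)$ over $\mathcal L'_\omega$. Let $\bar x=L(x)$ for a minimizer, and put $\tilde f_+=\min\{\tilde f,f(\bar x)\}$.
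2. Maximize $L(\|x\|^2)-\|L(x)\|^2$ over the $L\in\mathcal L'_\omega$ with $L(f)\le\tilde f_+$. Let $\gamma_+$ be the optimal value, and let $z_+=L(x)$ for a maximizer.

**Theorem 4.2.** *(i) For every order $\omega\ge d$, each ball generated by the method contains all global minimizers of (10).*

*(ii) Suppose that for some $x^*\in F$ and $0<\mu\le H$,*
$$f(x)-f^*\ge\mu\|x-x^*\|^2\qquad(x\in F). \tag{12}$$
*There is a constant $c'=c'(w,d)$ such that, if $\omega\ge c'(H/\mu)^2n$, every iteration reduces*
$$\Delta=\tilde f-f^*+2H\gamma$$
*by a factor of at least two.*

*Proof:* (i) The points $\bar x$ and $z_+$ lie in $F'$, by Lemma 2.1 (ii). Evaluation at any global minimizer, extended by its partial sums, is feasible in step 2. The argument following (2) then applies.

(ii) Put $\kappa=H/\mu$ and $\varepsilon=1/(34\kappa^2)$. Choose $c'$ so that Theorem 2.2 holds for $\mathcal L'_\omega$ with relative error $\varepsilon$.

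By (11), $f^*\le f\le f^*+\Delta$ on $F'$. So the polynomial $f-f^*-\mu\|x-x^*\|^2$ takes values in $[0,\Delta]$ there. Theorem 2.2 gives, for every $L\in\mathcal L'_\omega$,
$$\mu\big(L(\|x\|^2)-\|L(x)\|^2\big)\le\mu L(\|x-x^*\|^2)\le L(f)-f^*+\varepsilon\Delta. \tag{13}$$

Let $L$ solve step 1, so that $L(f)\le f^*$. On $F'$, the polynomial
$$f(x)-f(\bar x)-\nabla f(\bar x)^T(x-\bar x)+H\|x-\bar x\|^2$$
takes values in $[0,8H\gamma]\subset[0,4\Delta]$. Its value under $L$ is therefore at least $-4\varepsilon\Delta$. Together with (13), this gives
$$f(\bar x)\le L(f)+HL(\|x-\bar x\|^2)+4\varepsilon\Delta\le f^*+5\kappa\varepsilon\Delta.$$
Applying (13) to the solution of step 2, we obtain $\mu\gamma_+\le6\kappa\varepsilon\Delta$. Hence
$$\tilde f_+-f^*+2H\gamma_+\le(5\kappa+12\kappa^2)\varepsilon\Delta\le\Delta/2.\qquad∎$$

Under (12), a certified error bound of radius $r$ thus takes $O(1+\log(1+\Delta_0/(Hr^2)))$ iterations, where $\Delta_0$ is the initial value of $\Delta$. The size of each SDP is polynomial in $n$, $H/\mu$ and the size of the constraint system, and it does not depend on $r$. The validity of the bound does not rely on (12).

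Condition (12) holds after a small random perturbation. The proof is the contact-set argument familiar from the Alexandrov–Bakelman–Pucci estimate.

**Corollary 4.3.** *Let $F\subset[-R,R]^n$ and $0<\delta<1$. Replace $f$ by $f-g^Tx$, where $g$ is uniformly distributed on $[-\sigma,\sigma]^n$. With probability at least $1-\delta$, the conclusion of Theorem 4.2 (ii) holds for the perturbed problem whenever*
$$\omega\ge c'n\max\Big\{1,\frac{2nRH}{\delta\sigma}\Big\}^2.$$

*Proof:* The perturbation does not affect (11). Let $\mu=\min\{H,\delta\sigma/(2nR)\}$. The set $\mathcal G$ of vectors $g$ for which the perturbed problem satisfies (12) is closed, since $F$ is compact.

For each $g'$, choose a minimizer $x(g')$ of $f(x)-g'^Tx-\mu\|x\|^2$ over $F$, and put $\Psi(g')=g'+2\mu x(g')$. Expanding $\|x\|^2$ about $x(g')$ gives
$$f(x)-f(x(g'))-\Psi(g')^T(x-x(g'))\ge\mu\|x-x(g')\|^2\qquad(x\in F).$$
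So $\Psi(g')\in\mathcal G$.

The map $g'\mapsto x(g')$ is monotone. Hence $\Psi$ does not decrease distances, and so it does not decrease outer measure. It maps the centered cube of half-side $\sigma-2\mu R$ into $[-\sigma,\sigma]^n$. Therefore $g\in\mathcal G$ with probability at least $(1-2\mu R/\sigma)^n\ge1-\delta$. ∎

## 5 Concluding discussion

For sparse convex sets with a fixed clique size of at least five, an order proportional to $n/\varepsilon$ is necessary and sufficient, in the worst case, for the method of Kojima and Yamashita to have relative error $\varepsilon$. Sufficiency uses one added ellipsoid for each clique. Under quadratic growth, repeating the enclosure, with the additional linear cut of Section 4.2, gives certified error bounds that converge linearly.

The results have several limits. The feasible region must be convex, and the shape matrix must be sparse and prescribed. We have not optimized the constants or performed numerical experiments, and the orders in our theorems are far above those used in practice. Theorem 2.4 shows that an order independent of $n$ cannot give a worst-case guarantee.

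Two questions remain. For $\omega$ much smaller than $n$, we have only the lower bound of order $\sqrt{n/\omega}$ on $\hat\gamma/\gamma^*$. Also, the parameterized hardness of norm maximization [8] indicates that the exponent of $1/\varepsilon$ in Theorem 4.1 must grow with $w$, but we do not know whether the exponent of $n$ must do so.
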